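# Order of the finite-time control transition for a deformable trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-work steering of an overdamped particle past a double-well obstacle shows a continuous transition when the trap is rigid. We determine what happens in one dimension when the trap may deform on the way. For a quartic obstacle, control of the stiffness produces an explicit tricritical line, beyond which the transition is discontinuous. Unrestricted control of the potential between harmonic initial and final traps restores continuity. We prove this at every positive temperature, for all smooth even double wells of superquadratic power growth whose curvature increases away from the barrier. There is then at most one critical time, the order-parameter exponent is 1/2, and an exact criterion in terms of free relaxation decides whether the transition occurs. The proof rests on a Griffiths–Hurst–Sherman inequality for a free energy with an optimal-transport term.

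---

*Introduction.* The least work needed to drive a small system in finite time depends on what the experimenter can vary. Optimal protocols are known for moving or stiffening a harmonic trap [1]. For unrestricted potentials they follow from optimal transport [2,3], and such transport has been realized experimentally [4]. Additional controls can only lower the optimal cost. Their effect on its singularities is less obvious.

Meibohm, Monter, Loos, and Bechinger [5] recently found such a singularity for a particle steered towards a symmetric obstacle. Below a critical duration it is best to meet the obstacle head on. Above it, the optimal protocol veers to one side, by a distance that grows continuously from zero. They mapped this transition onto a dynamical phase transition in relaxation [6] and extended it to general quadratic costs [7]. In Refs. [5,7] the control is a single parameter and the particle density is a Gaussian of fixed width. Changes of optimal strategy also occur in other control problems [8–10], and optimization over the final density has been studied in Refs. [11,12]. To our knowledge, it has not been asked whether the order of the transition of Ref. [5] depends on the trap being rigid.

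Here we show that it does, and that the dependence is not monotonic. For one and the same obstacle and temperature, the transition can be continuous when only the trap position is controlled, discontinuous when the stiffness is controlled as well, and continuous again when the whole potential is controlled.

The last step is our main result. With unrestricted control the optimal density solves a nonlinear boundary-value problem, and no explicit Landau function is available. We show that its mean nevertheless obeys the concavity inequality of Griffiths, Hurst, and Sherman (GHS) [13]. This extends the single-spin case of a theorem of Ellis, Monroe, and Newman [14] from Gibbs densities to the densities obtained from a Gaussian by one step of the Jordan–Kinderlehrer–Otto scheme [15].

*Control problem.* We set $k_{\rm B}=1$ and consider

$$\gamma\dot x=-\partial_xU(x,t)+\sqrt{2\gamma T}\,\zeta(t),\tag{1}$$

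with unit white noise $\zeta$ and $T>0$. The protocol uses no feedback and may jump at its ends, where

$$U(x,0)=\frac\kappa2(x-u_0)^2,\qquad U(x,t_f)=\frac{\kappa_f}2(x-\lambda_f)^2 .\tag{2}$$

The particle starts in equilibrium, with density $\rho_0$ of variance $\sigma_0^2=T/\kappa$. The final trap position $\lambda_f$ is free and the final stiffness $\kappa_f\ge0$ is prescribed. The choice $\kappa_f=\kappa$ gives the boundary conditions of Ref. [5], while $\kappa_f=0$ releases the particle.

The cost is the mean work plus the mean penalty $\langle V(x(t_f))\rangle$. For a given final density $\rho$, its least value is (Sec. I of the Supplemental Material)

$$\mathscr W=\frac a2\,d^2(\rho_0,\rho)+\int\Big[V+\frac{\kappa_f}2(x-\lambda_f)^2+T\ln\rho\Big]\rho\,dx-A_0,\qquad a=\frac{2\gamma}{t_f}.\tag{3}$$

Here $d$ is the quadratic Wasserstein distance and $A_0=T/2+T\int\rho_0\ln\rho_0\,dx$. We compare three levels of control.

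- **Position.** The trap is rigid for $t<t_f$, so $\rho$ is a translate of $\rho_0$. This is the problem of Ref. [5].
- **Position and stiffness.** The potential is any quadratic polynomial in $x$, with curvature of either sign, so $\rho$ is any Gaussian.
- **Shape.** The potential is unrestricted for $0<t<t_f$, and so is $\rho$.

We call $V$ a *regular double well* if

- **(A1)** $V$ is smooth and even, and $V'(x)/x^{2n-1}$ has a finite positive limit as $x\to\infty$, for some real $n>1$;
- **(A2)** $V''(0)<0$, and $V''$ is strictly increasing on $[0,\infty)$.

The main example is the obstacle of Ref. [5], for which we introduce two dimensionless parameters:

$$V(x)=\frac{V_0}4\Big(\frac{x^2}{x_{\rm m}^2}-1\Big)^2,\qquad \nu=\frac{V_0}{\kappa x_{\rm m}^2},\qquad \varepsilon=\frac{T}{\kappa x_{\rm m}^2}.\tag{4}$$

Let $\mathscr W^*_{t_f}(u_0)$ be the optimal cost and $u_f^*$ the mean of an optimal final density. At $u_0=0$, the symmetry is *broken* if some optimum has $u_f^*\neq0$. The critical time $t_{\rm c}$ is the infimum of the durations at which this happens. The transition is *continuous* if $|u_f^*|\to0$ as $t_f\downarrow t_{\rm c}$, and *discontinuous* if $|u_f^*|$ stays bounded away from zero. With position control, the obstacle (4) has a continuous transition for $\varepsilon<1/3$ [5,7].

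*Control of the stiffness.* For a Gaussian of mean $u$ and width $\sigma$, and $\lambda_f=u$, Eq. (3) becomes

$$\mathscr W(u,\sigma)=\frac a2\big[(u-u_0)^2+(\sigma-\sigma_0)^2\big]+\frac{\kappa_f\sigma^2-T}2-T\ln\frac\sigma{\sigma_0}+\tilde V(u,\sigma),\tag{5}$$

where $\tilde V$ is the Gaussian average of $V$. The particle can now avoid the barrier by spreading as well as by moving. The two options are related by $\partial_\sigma\tilde V=\sigma\,\partial_u^2\tilde V$. Wherever $\partial_\sigma\mathscr W=0$, this gives

$$\partial_u^2\mathscr W=\frac{a\sigma_0}\sigma+\frac T{\sigma^2}-\kappa_f .\tag{6}$$

For a released particle the right-hand side is always positive. The instability that drives the transition of Ref. [5] is then absent, and steering can set in only by a jump. In Sec. II we prove the following.

**Theorem 1 (position and stiffness).** *Let $u_0=0$.*

*(a) Take the obstacle (4) with $\kappa_f=\kappa$ and $\varepsilon<1/3$. Then $0<t_{\rm c}<\infty$, and the symmetry is broken for all $t_f>t_{\rm c}$. Let $z>1$ solve $z-1/z=\nu(1-3\varepsilon z^2)$. If*

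$$12\,\nu\,\varepsilon\,z^4\le1+z^2,\tag{7}$$

*the transition is continuous and $t_{\rm c}=2\gamma/[\kappa(z-1/z)]$. Otherwise it is discontinuous and occurs before this time.*

*(b) Let $\kappa_f=0$ and let $V$ satisfy (A1). On every compact interval of positive durations, the nonzero values of $u_f^*$ are bounded away from zero. For the obstacle (4) and all sufficiently small $T$, a transition occurs and is discontinuous.*

Equality in Eq. (7) defines the tricritical line

$$\nu=z-\frac1z+\frac{1+z^{-2}}4,\qquad \varepsilon=\frac{1+z^2}{12\nu z^4},\qquad z>1 .\tag{8}$$

The mechanism is familiar from the Hartree approximation of $\phi^4$ theory, which produces a spurious first-order transition [16]. Equation (6) is the analog of its gap equation. Here the apparatus enforces the Gaussian form, so the jump is an exact prediction of the model.

*Control of the shape.* An unrestricted potential can also split the density between the two openings, and one might expect this to strengthen the jump. We show that it removes it.

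Let $y(p)$ be the quantile function of $\rho$, and $\xi(p)$ that of a standard Gaussian. Then $d^2=\int_0^1(y-u_0-\sigma_0\xi)^2dp$, so the part of Eq. (3) that depends on $\rho$ is

$$\mathscr F[\rho]=\int\Big[V+\frac b2x^2-hx+T\ln\rho\Big]\rho\,dx-\Delta\int_0^1\xi\,y\,dp,\tag{9}$$

with

$$h=\kappa_f\lambda_f+au_0,\qquad b=a+\kappa_f,\qquad\Delta=a\sigma_0 .\tag{10}$$

At $\Delta=0$, this is the free energy of a continuous spin in a field $h$. At $T=0$, it is the energy of such a spin in a Gaussian random field, as in the mean-field theory of Ref. [17]. When both parameters are positive, neither description applies, because the force that shapes the density depends on the density's own distribution function. The following inequalities, proved in Secs. III and IV, hold nevertheless.

**Theorem 2 (GHS inequality with transport).** *Let $V$ be a regular double well, $T,\Delta>0$, and $h,b\in\mathbb R$. Then $\mathscr F$ has a unique minimizer. Its mean $m(h,b,\Delta)$ is smooth, and is odd and strictly increasing in $h$. For $h>0$,*

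$$\partial_h^2m<0,\qquad\partial_\Delta m<0,\qquad\partial_bm\le0 .\tag{11}$$

*At $h=0$, we have $\partial_h^3m<0$ and $\partial_\Delta\partial_hm<0$.*

The proof compares the quantiles $p$ and $1-p$, as in van Zwet's treatment of skewness [18]. The transport term cancels in this comparison, and a maximum principle shows that the density is skewed against the field. We then write $\partial_h^2m$ as a sum of two integrals whose signs are fixed by this skewness.

Minimizing over $\lambda_f$ gives $\lambda_f=u_f^*$, and hence

$$u_f^*=m(\kappa_fu_f^*+au_0,\;a+\kappa_f,\;a\sigma_0).\tag{12}$$

This has the form of the self-consistency equation of a mean-field ferromagnet [19], although there is only one particle. The coupling comes from the final trap, which has a single center and therefore penalizes a split density. Define the susceptibility $\chi(a)=\partial_hm(0,a+\kappa_f,a\sigma_0)$. In Sec. V we deduce the phase diagram from Theorem 2.

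**Theorem 3 (shape).** *Let $V$ be a regular double well and $T,\kappa,\kappa_f>0$. Then $\chi'(a)<0$, and $t_{\rm c}$ is the unique solution of*

$$\kappa_f\,\chi(2\gamma/t_{\rm c})=1,\tag{13}$$

*or $t_{\rm c}=\infty$ if there is none. Moreover:*

*(a) At $u_0=0$, the optimal final density is unique and even for $t_f\le t_{\rm c}$. For $t_f>t_{\rm c}$ there are exactly two, which are mirror images, and $|u_f^*|$ is smooth and strictly increasing in $t_f$. As $t_f\downarrow t_{\rm c}$,*

$$|u_f^*|\sim C\,(t_f-t_{\rm c})^{1/2},\qquad 0<C<\infty .$$

*(b) For $u_0\ne0$, the optimum is unique and $\mathscr W^*_{t_f}(u_0)$ is smooth. Its slope jumps by $-4\gamma|u_f^*|/t_f$ across $u_0=0$.*

*(c) The critical time is finite if and only if*

$$\frac{\int x^2\,e^{-[V(x)+\kappa_fx^2/2]/T}dx}{\int e^{-[V(x)+\kappa_fx^2/2]/T}dx}>\frac T{\kappa_f}.\tag{14}$$

*(d) We have $t_{\rm c}\ge2\gamma/|V''(0)|$, and $t_{\rm c}$ tends to this value as $T\to0$ at fixed $\kappa$ and $\kappa_f$.*

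Part (d) recovers the weak-noise critical time of Ref. [5]. For $\kappa_f=0$, by contrast, Eq. (3) is a single Jordan–Kinderlehrer–Otto step. Its minimizer is unique [15], so there is no transition at any $T>0$.

*Link to non-equilibrium relaxation.* The mapping between control and relaxation in Ref. [5] requires weak noise. Condition (14) provides a link that holds at every temperature. Prepare a particle in equilibrium in $V$ and let it diffuse freely. Its density is

$$P(x,t)\propto\int\exp\Big\{-\frac1T\Big[V(x_0)+\frac{\gamma(x-x_0)^2}{4t}\Big]\Big\}dx_0 .$$

At $t=\gamma/(2\kappa_f)$, the left-hand side of Eq. (14) is the variance $\Sigma^2$ of the starting point $x_0$, conditioned on arrival at $x=0$. Differentiating twice gives $\partial_x^2\ln P(0,t)=(\kappa_f/T)^2(\Sigma^2-T/\kappa_f)$. Shape control therefore has a transition exactly when

$$\partial_x^2P\big(0,\gamma/(2\kappa_f)\big)>0 .\tag{15}$$

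In words, the relaxing density must still have a dip at the barrier after half a relaxation time of the final trap.

*Predictions for experiments.* The control experiment of Ref. [5] has $\nu=1$. For $\kappa_f=\kappa$, Eq. (8) then gives $4z^3-3z^2-4z+1=0$, so the tricritical point lies at $z\approx1.3527$ and $\varepsilon_*\approx0.0704$. Condition (14) becomes $\varepsilon<4\,\Gamma(3/4)^2/\Gamma(1/4)^2\approx0.457$. For this obstacle the transition is as follows.

| Control | $\kappa_f=\kappa$, $\ \varepsilon_*<\varepsilon<1/3$ | $\kappa_f=0$, small $\varepsilon$ |
|---|---|---|
| Position [5] | continuous | continuous |
| Position and stiffness | discontinuous | discontinuous |
| Shape | continuous | absent |

The experiment has $\varepsilon\approx1/151$ at $x_{\rm m}=1\,\mu$m. Keeping the trap and $\nu=1$, but taking $x_{\rm m}=0.2\,\mu$m, gives $\varepsilon\approx0.17$, which lies in the window above. For $\kappa_f=\kappa$ and $\nu\le1$, the optimal stiffness stays positive throughout the protocol (Sec. II). The discontinuous transition can thus be tested by modulating the laser power.

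*Conclusion.* The order of the finite-time control transition depends on the available controls. A Gaussian of adjustable width can spread or move, and the switch between the two can be abrupt. For regular double wells and unrestricted shapes, the GHS inequality excludes both a jump and a re-entrant transition. Our proofs use one dimension and the absence of constraints on the strength or rate of change of the potential. Higher dimensions and families of anharmonic traps with finitely many parameters remain open.

---

# Supplemental Material

We first obtain the cost function and prove Theorem 1. We then construct the optimal density for unrestricted control, prove the inequalities of Theorem 2, and deduce Theorem 3.

## I. Derivation of the cost function

We use the following result of Refs. [2,3]. For the dynamics (1), with density $\rho_t$ and probability current $j_t$, the mean work is

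$$\Big[\int(U+T\ln\rho_t)\rho_t\,dx\Big]_0^{t_f}+\gamma\int_0^{t_f}\!\!dt\int\frac{j_t^2}{\rho_t}\,dx .\tag{S1}$$

The last term is at least $\gamma\,d^2(\rho_0,\rho)/t_f$. Equality holds when each quantile moves at constant speed,

$$y_t(p)=\Big(1-\frac t{t_f}\Big)\big[u_0+\sigma_0\xi(p)\big]+\frac t{t_f}\,y(p).$$

This motion is produced by the potential with $\partial_xU=-\gamma\,\partial_ty_t(p)-T\partial_x\ln\rho_t$ at $x=y_t(p)$. As usual, protocols are taken regular enough for Eq. (S1) to hold. Adding the penalty gives Eq. (3).

Quadratic potentials keep the density Gaussian. Conversely, if $\rho$ is Gaussian, the potential just described is quadratic. Its stiffness is

$$\kappa(t)=\frac T{\sigma(t)^2}-\frac{\gamma\dot\sigma}{\sigma(t)},\tag{S2}$$

where $\sigma(t)$ is linear in time. Hence Eq. (5) is the least cost within this class.

## II. Control of the stiffness

Throughout this section $u_0=0$.

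### A. Landau function for the quartic obstacle

Use units in which $x_{\rm m}=V_0=1$, so that $\kappa=1/\nu$ and $\sigma_0^2=\varepsilon$. Put $q=u^2$ and $s=\sigma^2$. Up to terms independent of $q$ and $s$,

$$\mathscr W=\frac{a-1}2q+\frac{q^2}4+\frac32qs+\frac{a+\kappa_f-1}2s+\frac34s^2-a\sigma_0\sqrt s-\frac T2\ln s .$$

This is strictly convex in $s$. Its minimizer $s(q,a)$ solves

$$H(s):=a+\kappa_f-1+3s-\frac{a\sigma_0}{\sqrt s}-\frac Ts=-3q .\tag{S3}$$

The derivative $H'=3+a\sigma_0/(2\sigma^3)+T/\sigma^4$ exceeds $3$ and is strictly decreasing in $s$. Let $G(q,a)$ be the minimum over $s$. Then

$$2\partial_qG=a-1+q+3s,\qquad 2\partial_q^2G=1-\frac9{H'},\qquad 2\partial_a\partial_qG=1-\frac{3(1-\sigma_0/\sigma)}{H'}>0 .\tag{S4}$$

Since $s$ decreases with $q$, the function $\partial_qG$ is strictly convex in $q$.

By Eq. (S4), $G(q,a)-G(0,a)$ is strictly increasing in $a$ for each $q>0$, and it is positive for $a\ge1$. Hence there is an $a_{\rm c}\in[0,1]$ such that $q=0$ is the only minimizer for $a>a_{\rm c}$ and is not a minimizer for $0<a<a_{\rm c}$. The critical time is $t_{\rm c}=2\gamma/a_{\rm c}$.

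### B. Proof of Theorem 1(a)

Let $\kappa_f=\kappa$ and $z=\sigma/\sigma_0$. By Eqs. (S3) and (S4), $\partial_qG(0,a)=0$ is equivalent to

$$a=1-3\varepsilon z^2=\kappa\,(z-1/z).$$

For $\varepsilon<1/3$ there is exactly one positive solution $z$, and $z>1$. Call the corresponding value $a_{\rm s}>0$. At $a_{\rm s}$, the condition $\partial_q^2G(0,a_{\rm s})\ge0$ reads $a_{\rm s}\sigma_0\sigma+2T\ge12\sigma^4$. The left-hand side equals $\kappa\varepsilon(z^2+1)$, so this is Eq. (7).

Suppose Eq. (7) holds. Strict convexity of $\partial_qG$ gives $\partial_qG(q,a_{\rm s})>0$ for $q>0$, so $q=0$ is the only minimizer at $a_{\rm s}$. For $a<a_{\rm s}$ we have $\partial_qG(0,a)<0$. Hence $a_{\rm c}=a_{\rm s}$. Minimizers lie in $[0,1]$, and their limit points as $a\uparrow a_{\rm c}$ are minimizers at $a_{\rm c}$. They therefore tend to zero.

Suppose Eq. (7) fails. Then $G(q,a_{\rm s})<G(0,a_{\rm s})$ for small $q>0$, so $a_{\rm c}>a_{\rm s}$. Consequently $\partial_qG>0$ near $(0,a_{\rm c})$, and positive minimizers cannot approach zero as $a\uparrow a_{\rm c}$. ∎

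Two further facts were used in the main text. First, Eq. (7) is equivalent to $\nu\le z-1/z+(1+z^{-2})/4$. The right-hand side increases with $z\ge1$, and $z$ decreases with $\varepsilon$. At $\nu=1$, Eq. (7) therefore holds exactly for $\varepsilon\le\varepsilon_*$.

Second, $\partial_\sigma\mathscr W=0$ gives $a\sigma(\sigma-\sigma_0)=T-\sigma^2(\kappa_f+\langle V''\rangle)$, which is at most $T$ if $\kappa_f\ge1$. In that case $\gamma\dot\sigma\,\sigma(t)\le T/2$ throughout the protocol, and Eq. (S2) gives $\kappa(t)>0$.

### C. Proof of Theorem 1(b)

For $a$ in a compact subset of $(0,\infty)$, the minimizers of Eq. (5) lie in a compact subset of $\{\sigma>0\}$, since $V$ is bounded below. Suppose that minimizers $(u_k,\sigma_k)$ at $a_k$ satisfy $0\ne u_k\to0$. Pass to a subsequence with $(\sigma_k,a_k)\to(\sigma,a)$.

The function $\partial_u\mathscr W(\cdot,\sigma_k)$ vanishes at $u_k$ and, by symmetry, at $0$. Rolle's theorem gives $\partial_u^2\mathscr W(0,\sigma)=0$ in the limit. Since also $\partial_\sigma\mathscr W(0,\sigma)=0$, this contradicts Eq. (6) with $\kappa_f=0$.

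For the quartic obstacle, fix $a\in(0,1)$ and let $T\to0$. The choice $u^2=1-a$, $\sigma=\sigma_0$ has limiting cost $\frac14-\frac14(1-a)^2$. At $u=0$, the bound $T\ln(\sigma/\sigma_0)\le\kappa\sigma_0\sigma$ gives

$$\mathscr W(0,\sigma)\ge\frac14-\frac T2-\frac{1-a}2\sigma^2+\frac34\sigma^4-(a+\kappa)\sigma_0\sigma .$$

The minimum of the right-hand side tends to $\frac14-\frac1{12}(1-a)^2$, which is larger. Thus $a_{\rm c}>0$ for small $T$. ∎

## III. The optimal density

Let $N$ be the standard normal distribution function, so that $\xi=N^{-1}$, and put $I(p)=N'(\xi(p))$. Then

$$\xi'=1/I,\qquad I'=-\xi,\qquad I''=-1/I,\qquad I(1-p)=I(p).\tag{S5}$$

Write $\Phi=V+bx^2/2$, let $F$ be the distribution function of $\rho$, and set $S=\xi\circ F$. In this section we allow $\Delta\ge0$. The letters $c$ and $C$ denote positive constants.

### A. Existence and uniqueness

We have $\int\xi y\,dp\le\langle x^2\rangle^{1/2}$, $\int\rho\ln\rho\ge-\langle x^2\rangle/2-C$, and $V\ge c|x|^{2n}-C$. A minimizing sequence therefore has bounded moments of order $2n>2$, and a subsequence converges in $d$. Under this convergence $\int\xi y\,dp$ is continuous and the other terms of $\mathscr F$ are lower semicontinuous. Hence a minimizer exists.

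Displace it by $x\mapsto x+\epsilon\psi(x)$, with $\psi$ smooth and compactly supported. Stationarity gives $\int[(\Phi'-h-\Delta S)\psi-T\psi']\rho\,dx=0$, that is,

$$T\,\partial_x\rho=(h+\Delta S-\Phi')\,\rho .\tag{S6}$$

The right-hand side is locally integrable, so $\rho$ is continuous. On the interval $\{0<F<1\}$, Eq. (S6) is a linear equation for $\rho$ with a continuous coefficient, so $\rho>0$ there.

This interval is all of $\mathbb R$. Indeed, $S\ge0$ above the median, so there

$$T\,\partial_x\ln\rho\ge h-\Phi'.$$

Thus $\rho$ cannot tend to zero at a finite right endpoint, and the left endpoint is treated in the same way. The same inequality gives $1-F(x)\ge e^{-Cx^{2n}}$ for large $x$. With the corresponding bound on the left, we obtain

$$|S(x)|\le C(1+|x|)^n .\tag{S7}$$

Conversely, let a positive density $\rho$ satisfy Eqs. (S6) and (S7). Let $\phi$ be a primitive of $S$, which is convex, and let $\phi^*$ be its Legendre transform. By Young's inequality, every density $\hat\rho$ satisfies

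$$\mathscr F[\hat\rho]\ge\int(\Phi-hx-\Delta\phi+T\ln\hat\rho)\,\hat\rho\,dx-\Delta\int_0^1\phi^*(\xi)\,dp,$$

with equality for $\hat\rho=\rho$. The right-hand side is uniquely minimized by the Gibbs density of $\Phi-hx-\Delta\phi$, which is $\rho$ by Eq. (S6). Hence Eqs. (S6) and (S7) characterize the unique minimizer. In particular, changing the sign of $h$ reflects $\rho$, and $m$ is odd.

### B. Smooth dependence on the parameters

Let $X$ be the Banach space of continuous functions with $\|f\|=\sup|f(x)|/(1+|x|)^n<\infty$. For $f\in X$, define a probability density by $T\partial_x\ln\rho=f-V'$, and write $S[f]$ for the associated function $S$. Equation (S6) becomes

$$f=h-bx+\Delta S[f].\tag{S8}$$

We claim that $S:X\to X$ is smooth and has a compact derivative.

The following estimates are uniform for $f$ in bounded sets. On a bounded interval of $x$, $F$ is bounded away from $0$ and $1$, and all derivatives with respect to $f$ are bounded. By symmetry, it remains to consider large positive $x$.

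Put $L(x)=-\ln[1-F(x)]$. Since $n<2n-1$, the function $-\partial_x\ln\rho$ lies between $cx^{2n-1}$ and $Cx^{2n-1}$. It follows that

$$\frac{\rho}{1-F}\ge cx^{2n-1},\qquad cx^{2n}\le L\le Cx^{2n},\qquad cx^n\le S\le Cx^n.\tag{S9}$$

Take directions $f_1,\dots,f_j$ of unit norm and let $\phi_i(x)=T^{-1}\int_0^xf_i$. The derivative $\mathrm D^jL$ is the joint cumulant of the $\phi_i(x')$ for $x'$ drawn from $\rho$, minus the same cumulant conditioned on $x'>x$. By the first bound in Eq. (S9), the conditional moments of $x'^{2n}-x^{2n}$ are bounded uniformly in $x$. So are those of $\phi_i(x')-\phi_i(x)$, whose modulus is at most $C(x'^{2n}-x^{2n})$. Cumulants of order two or more are unchanged by constant shifts, and $|\phi_i(x)|\le Cx^{n+1}$. Therefore

$$|\mathrm D^jL|\le C_j\,x^{n+1}\qquad(j\ge1).\tag{S10}$$

Write $S=\Psi(L)$ with $\Psi(L)=\xi(1-e^{-L})$. Then $\Psi'=R(\Psi)$, where $R(s)=\int_0^\infty e^{-sr-r^2/2}dr$ satisfies $|R^{(k)}(s)|\le k!/s^{k+1}$ for $s>0$. Induction gives $|\Psi^{(k)}|\le C_k\Psi^{1-2k}$. By the chain rule,

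$$|\mathrm D^jS|\le C_j\sum_{k=1}^jx^{n(1-2k)}\,x^{k(n+1)}\le C_j'\,x .$$

Taylor's formula now shows that $S:X\to X$ is smooth. The image of the unit ball under $\mathrm DS$ is equicontinuous on bounded intervals and is bounded by $C(1+|x|)$. Since $n>1$, it is relatively compact in $X$. This proves the claim.

Next, suppose that $f_1=\Delta\,\mathrm DS\,f_1$. Then $\psi=-\mathrm DF\,f_1$ vanishes at $\pm\infty$ and solves

$$-T\partial_x\Big(\frac{\partial_x\psi}\rho\Big)+\frac{\Delta\,\psi}{I(F)}=0 .$$

For $\Delta>0$ it can have neither a positive maximum nor a negative minimum, so $\psi=0$ and $f_1=0$. For $\Delta=0$, $f_1=0$ is immediate. By the Fredholm alternative, $1-\Delta\,\mathrm DS$ is invertible.

The implicit function theorem and uniqueness show that the solution of Eq. (S8) is smooth in $(h,b,\Delta)$, up to and including $\Delta=0$. The same holds for the moments of $\rho$. By Eq. (S6), $F$ is jointly smooth in $x$ and the parameters.

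Equations (S9) and (S10) also show that $y$, its first parameter derivatives, and $\partial_h\ln\rho$ at $x=y(p)$ are bounded by powers of $1+|\xi(p)|$, locally uniformly in the parameters. In addition, $I(F(x))$ decays faster than any power of $|x|$. Together with Eq. (S13) below, these bounds justify the differentiations under the integral and the integrations by parts in Sec. IV.

Finally, the minimum $\mathscr F^*(h,b,\Delta)$ has partial derivatives $-m$, $\frac12\int y^2dp$, and $-\int\xi y\,dp$. Equality of its mixed derivatives gives

$$\partial_\Delta m=\int_0^1\xi\,\partial_hy\,dp,\qquad \partial_bm=-\int_0^1y\,\partial_hy\,dp .\tag{S11}$$

## IV. Proof of Theorem 2

Now $\Delta>0$. Primes on functions of $p$ denote derivatives with respect to $p$. We use the following maximum principle. If $\psi$ vanishes at the ends of an interval and $-T\psi''+c(p)\psi>0$ inside, with $c(p)>0$, then $\psi>0$ inside. Indeed, the inequality would fail at a nonpositive interior minimum.

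### A. Response to the field

Define

$$g(p)=\rho(y(p)),\qquad \mu=y'=\frac1g,\qquad v=-\partial_hF\big|_{x=y(p)},\qquad\theta=\frac{\Delta\,v}I .$$

Then $\partial_hy=v\mu$, $v'=-\partial_h\ln\rho$, and $v(0)=v(1)=0$. Dividing Eq. (S6) by $\rho$ and differentiating in $h$ at fixed $x$ gives $T\partial_x\partial_h\ln\rho=1-\theta$. In terms of $p$, this is

$$-Tv''=\mu\,(1-\theta).\tag{S12}$$

The operator $-T\partial_p^2+\Delta\mu/I$ maps $v$ to $\mu>0$. By Eq. (S5), it maps $I/\Delta-v$ to $T/(\Delta I)>0$. Hence

$$0<v<I/\Delta,\qquad 0<\theta<1,\qquad v''<0 .\tag{S13}$$

In particular, $\partial_hy>0$ and $\partial_hm=\int_0^1v\mu\,dp>0$.

### B. Skewness

Let $h>0$ and $0<p<1/2$. A bar denotes reflection, as in $\bar y(p)=y(1-p)$. We show that

$$\mu>\bar\mu,\qquad v>\bar v .\tag{S14}$$

At $h=0$ we have $y+\bar y=0$, and both terms increase with $h$. Thus $y+\bar y>0$. Since also $y<\bar y$, we obtain $|y|<\bar y$.

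Equation (S6) reads $Tg'=h+\Delta\xi-\Phi'(y)$. Put $B=\bar g-g$. Because $\bar\xi=-\xi$, the terms containing $\Delta$ cancel in $B'$:

$$TB'=\Phi'(y)+\Phi'(\bar y)-2h,\qquad TB''=\frac{\Phi''(y)}g-\frac{\Phi''(\bar y)}{\bar g}.\tag{S15}$$

The function $B$ vanishes at $p=0$ and $p=1/2$. Suppose that it has an interior minimum with $B\le0$. There $B'=0$, so $\Phi'(\bar y)-\Phi'(-y)=2h>0$. Hence $\Phi''$ is positive somewhere in $(-y,\bar y)$, and (A2) gives $\Phi''(\bar y)>0$. Using (A2) again, and then $\bar g\le g$,

$$\frac{\Phi''(y)}g<\frac{\Phi''(\bar y)}g\le\frac{\Phi''(\bar y)}{\bar g}.$$

Thus $B''<0$, which is impossible at a minimum. Therefore $B>0$, that is, $\mu>\bar\mu$.

The difference $\eta=v-\bar v$ vanishes at $0$ and $1/2$. By Eqs. (S12) and (S13),

$$-T\eta''+\frac{\Delta\mu}I\,\eta=(\mu-\bar\mu)(1-\bar\theta)>0 .$$

The maximum principle gives $\eta>0$, which completes the proof of Eq. (S14).

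### C. Concavity in the field

We first derive a formula for $\partial_h^2m$. Fix $h_0$ and let $\psi(p)$ be the function $v$ at $h_0$. Put $K=2\psi-\Delta\psi^2/I$, and for $h$ near $h_0$ define

$$Q(h)=\int_0^1(K\mu-T\psi'^2)\,dp=-\int_0^1(K'y+T\psi'^2)\,dp .$$

Multiplying Eq. (S12) by $\psi$ and by $v$, and integrating by parts, we find

$$\partial_hm-Q(h)=\int_0^1\Big[T(\psi'-v')^2+\frac{\Delta\mu}I(\psi-v)^2\Big]dp\ge0 .$$

Equality holds at $h_0$, so $\partial_hm$ and $Q$ have the same derivative there. Hence $\partial_h^2m=-\int_0^1K'v\mu\,dp$ at $h_0$, where

$$K'=2v'(1-\theta)+\frac{\Delta\,v^2I'}{I^2}.$$

Using Eq. (S12) and $\int2vv'v''dp=-\int v'^3dp$, we obtain

$$\partial_h^2m=-T\int_0^1v'^3\,dp-\Delta\int_0^1\frac{I'}{I^2}\,v^3\mu\,dp .\tag{S16}$$

Let $h>0$. To treat the first integral, put $\alpha=v'$ and $\beta=(\bar v)'$ on $(0,1/2]$. Then $\alpha-\beta=\eta'$, and the integral equals $\int_0^{1/2}(\alpha^3-\beta^3)\,dp$.

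Both $\alpha$ and $\beta$ are decreasing, by Eq. (S13). Their sum vanishes at $1/2$, so $\alpha+\beta\ge0$. Since $\eta\ge0$ and $\eta(1/2)=0$, we have $-2\beta(1/2)=\eta'(1/2)\le0$, so $\beta\ge0$. Therefore

$$\alpha^3-\beta^3=3\beta^2\eta'+\eta'^2(\alpha+2\beta)\ge3\beta^2\eta'.$$

An integration by parts gives

$$\int_0^1v'^3\,dp\ge-6\int_0^{1/2}\beta\beta'\eta\,dp\ge0 .$$

In the second integral of Eq. (S16), $I'$ is positive on $(0,1/2)$ and odd about $1/2$. Folding the integral onto $(0,1/2)$ replaces $v^3\mu$ by $v^3\mu-\bar v^3\bar\mu$, which is at least $v^3(\mu-\bar\mu)$. By Eq. (S14),

$$\partial_h^2m\le-\Delta\int_0^{1/2}\frac{I'}{I^2}\,v^3(\mu-\bar\mu)\,dp<0 .\tag{S17}$$

### D. Dependence on $\Delta$ and $b$

Let $h>0$. Equation (S11), the identity $\xi=-I'$, and the same folding give

$$\partial_\Delta m=-\int_0^{1/2}I'\,(v\mu-\bar v\bar\mu)\,dp\le-\int_0^{1/2}I'\,v\,(\mu-\bar\mu)\,dp<0 .\tag{S18}$$

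For the dependence on $b$ we reflect in space. Regard $v$ and $\theta$ as functions of $x$. For $r>0$, write $v_\pm(r)=v(\pm r)$, and similarly $\rho_\pm$, $F_\pm$, and $\theta_\pm$. By Eq. (S11),

$$\partial_bm=-\int_0^\infty r\,(v_+-v_-)\,dr,$$

so it suffices to show that $v_+\ge v_-$.

Let $\Lambda=\ln(\rho_+/\rho_-)$. It vanishes at $h=0$, and $T\partial_h\partial_r\Lambda=2-\theta_+-\theta_->0$. Hence $\partial_r\Lambda>0$ and $\rho_+>\rho_-$. Since $v>0$, we also have $F_-<F_+<1-F_-$, so $I(F_+)>I(F_-)$. In these variables Eq. (S12) reads

$$T\partial_r^2v_\pm=T(\partial_r\ln\rho_\pm)\,\partial_rv_\pm-\rho_\pm(1-\theta_\pm).$$

The difference $v_+-v_-$ vanishes at $r=0$ and at infinity. Suppose that it has a negative minimum. At that point $\theta_+<\theta_-$, and $\partial_rv_+=\partial_rv_-$, which means $\partial_xv(r)=-\partial_xv(-r)$. Since $\partial_xv/\rho$ is decreasing in $x$, this forces $\partial_xv(r)\le0$. Consequently,

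$$T\partial_r^2(v_+-v_-)=T\,\partial_r\Lambda\,\partial_rv_+-\rho_+(1-\theta_+)+\rho_-(1-\theta_-)<0,$$

a contradiction. Thus $\partial_bm\le0$.

### E. Strict inequalities at zero field

At $h=0$ we have $\mu=\bar\mu$. By Eq. (S14), the continuous function $\omega=\partial_h(\mu-\bar\mu)|_{h=0}$ is nonnegative on $(0,1/2)$.

Suppose that $\omega\equiv0$. At $h=0$, symmetry gives $\partial_hy=\partial_h\bar y$. Since $(y+\bar y)'=\mu-\bar\mu$, this common value is then independent of $p$. Moreover $\partial_hB\equiv0$, because $B=g\bar g(\mu-\bar\mu)$. Differentiating the first of Eqs. (S15) in $h$ now gives $\Phi''(y)\,\partial_hy=1$. Thus $\Phi''$ is constant on the negative axis, contrary to (A2). Hence $\omega\not\equiv0$.

Divide Eqs. (S17) and (S18) by $h$ and let $h\downarrow0$. By Fatou's lemma, at $h=0$,

$$\partial_h^3m\le-\Delta\int_0^{1/2}\frac{I'}{I^2}\,v^3\omega\,dp<0,\qquad \partial_\Delta\partial_hm\le-\int_0^{1/2}I'\,v\,\omega\,dp<0 .$$

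This proves Theorem 2. ∎

## V. Derivation of the critical time

We now prove Theorem 3. Substitute $b=a+\kappa_f$ and $\Delta=a\sigma_0$, and write $m(h,a)$ and $\mathscr F^*(h,a)$. Since $\partial_a=\partial_b+\sigma_0\partial_\Delta$ and $m(0,a)=0$, Theorem 2 gives

$$\partial_am<0\quad(h>0),\qquad\chi'(a)<0 .\tag{S19}$$

Using $h$ in place of $\lambda_f$, the optimal cost is

$$\mathscr W^*_{t_f}(u_0)=\min_h\Big[\mathscr F^*(h,a)+\frac{(h-au_0)^2}{2\kappa_f}\Big]+\frac a2(u_0^2+\sigma_0^2)-A_0 .\tag{S20}$$

The bounds of Sec. III A give $\mathscr F^*\ge-C-C|h|^{2n/(2n-1)}$, so the bracket tends to infinity with $|h|$. Its derivative is $[k(h)-au_0]/\kappa_f$, where

$$k(h)=h-\kappa_f\,m(h,a).$$

By Theorem 2, $k$ is odd and strictly convex on $[0,\infty)$, with $k'(0)=1-\kappa_f\chi(a)$. In particular, $k'(h)>0$ at every $h>0$ with $k(h)\ge0$.

**Part (a).** Let $u_0=0$. If $\kappa_f\chi\le1$, then $k>0$ on $(0,\infty)$, and $h=0$ is the only minimizer. If $\kappa_f\chi>1$, then $k$ has exactly one positive zero $h_*$. The minimizers are then $\pm h_*$, and $|u_f^*|=h_*/\kappa_f$. Together with Eq. (S19), this proves Eq. (13).

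Since $k'(h_*)>0$ and $\partial_ak>0$, the zero $h_*$ is smooth and strictly decreasing in $a$. At $a_{\rm c}=2\gamma/t_{\rm c}$ we have $k(h)>0$ for every $h>0$, so $h_*\to0$ as $a\uparrow a_{\rm c}$. Expanding $\kappa_fm(h_*,a)/h_*=1$ gives

$$h_*^2\sim\frac{6\,|\chi'(a_{\rm c})|}{|\partial_h^3m(0,a_{\rm c})|}\,(a_{\rm c}-a).$$

The coefficient is finite and positive by Theorem 2. This is the square-root law.

**Part (b).** Let $u_0>0$; the case $u_0<0$ is symmetric. Since $\mathscr F^*$ is even in $h$, every minimizer in Eq. (S20) is positive. The equation $k(h)=au_0$ has exactly one positive solution, and $k'>0$ there. The optimum is therefore unique and smooth in $(u_0,t_f)$, with

$$\partial_{u_0}\mathscr W^*_{t_f}=a\,(u_0-u_f^*).$$

As $u_0\downarrow0$, the solution tends to the largest zero of $k$. The slope thus jumps by $-2a|u_f^*|$ across $u_0=0$.

**Part (c).** At $h=0$, Eq. (S13) gives

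$$\chi=\int_0^1v\mu\,dp<\frac1\Delta\int_0^1I\mu\,dp=\frac1\Delta\int_0^1\xi y\,dp\le\frac{\langle x^2\rangle^{1/2}}{a\sigma_0}.$$

This density minimizes Eq. (3) at $u_0=\lambda_f=0$. Comparison with $\rho_0$ shows that $a\,d^2(\rho_0,\rho)$ is bounded uniformly in $a$. Hence $\langle x^2\rangle$ stays bounded and $\chi\to0$ as $a\to\infty$.

By Sec. III B, $\chi$ is continuous at $a=0$. There $\rho$ is the Gibbs density of $V+\kappa_fx^2/2$, so $T\chi(0)$ is the left-hand side of Eq. (14). Since $\chi$ is strictly decreasing, Eq. (13) has a solution if and only if $\kappa_f\chi(0)>1$.

**Part (d).** At $u_0=0$, the cost is

$$\mathscr W=\int_0^1\Big[\frac a2(y-\sigma_0\xi)^2+V(y)+\frac{\kappa_f}2(y-\lambda_f)^2-T\ln y'\Big]dp-A_0 .$$

For $a\ge|V''(0)|$, this is strictly convex in $(y,\lambda_f)$ by (A2), so it cannot have two minimizers. Hence $t_{\rm c}\ge2\gamma/|V''(0)|$.

Now fix $0<a<|V''(0)|$ and let $M(b)=\min_x[V(x)+bx^2/2]$, which is continuous in $b$. We have $M(a)<V(0)$, and therefore $M(a)<M(a+\kappa_f)$. As $T\to0$, a suitable translate of $\rho_0$ has cost $M(a)+o(1)$.

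For the symmetric solution, which has $\lambda_f=0$, we use $d^2\ge(1-\sigma_0)\langle x^2\rangle-\sigma_0$, the entropy bound of Sec. III A, and $A_0\to0$. Its cost is at least

$$M(a+\kappa_f-a\sigma_0-T)-o(1)=M(a+\kappa_f)-o(1).$$

For small $T$ it is therefore not optimal, and $t_{\rm c}<2\gamma/a$. Letting $a\uparrow|V''(0)|$ completes the proof. ∎
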